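# On the Worst-Case Error of the Support Vector Machine under Binary Response Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The parameters of the linear support vector machine (SVM) have been interpreted through the linear in probability model. This paper determines how far the SVM can be from the Bayes rule under such models, and how much smoothing its loss can help. The results concern unpenalised population minimisers, in the worst case over the distribution of the features. When the linear in probability model is correct, the error of the SVM exceeds the Bayes error by at most $(\sqrt2-1)/4$. This bound, and its refinement at each value of the Bayes error, are approached by examples with two features and smooth densities. When the link is known only to have a symmetric log-concave density and the Bayes error is at most $\epsilon\to0$, the worst-case error is asymptotic to $\epsilon\log(1/\epsilon)/\log\log(1/\epsilon)$. No classification-calibrated convex margin loss improves on this by more than a factor of five asymptotically, and a convolution-smoothed hinge loss tuned to $\epsilon$ attains that factor. The Gaussian kernel gives no first-order improvement at any bandwidth.

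**Keywords:** support vector machines, convolution smoothing, linear in probability model, convex surrogate losses, lower bounds

## 1. Introduction

The linear support vector machine (Cortes and Vapnik, 1995) estimates the minimiser $\theta^*$ of a population hinge loss. Koo et al. (2008) gave a distribution theory for the estimator. Rybak et al. (2025) obtained non-asymptotic guarantees after convolving the hinge loss with a kernel, a device also studied by Wang et al. (2023). The value of such inference depends on what $\theta^*$ says about the mechanism that generated the labels.

Section 9 of Rybak et al. (2025) proposes an answer: the implicit model of the linear SVM is the linear in probability model, and the two share their coefficient ratios and decision boundary. The argument minimises the hinge loss over the *signs* of linear functions, which amounts to minimising the misclassification error. The parameter in their inferential theorems minimises it over the linear functions themselves. We ask how much of the conclusion survives for that parameter, and whether a better kernel or another convex loss could recover the rest.

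Existing positive results restrict the features. Convex M-estimators recover the slope of a single-index model up to scale when the conditional mean of the features given the index is linear (Ruud, 1983; Li and Duan, 1989); Chang et al. (2026) treat the SVM. Existing lower bounds allow irregular labels. Long and Servedio (2010) defeat convex losses by flipping labels at a constant rate, however far a point lies from the boundary. Ben-David et al. (2012) show that the hinge loss is optimal up to a constant factor when labels are arbitrary and the benchmark is a margin error. Diakonikolas et al. (2020) show that convex losses lose logarithmic factors under Gaussian or log-concave features with adversarial labels. Here the labels follow a correctly specified binary regression and the features are unrestricted.

Our first result gives the exact worst-case error of the SVM for each symmetric link and each distribution of the absolute value of the true index. The upper bound is the comparison inequality of Zhang (2004), optimised over a scale factor. The new point is that one extra variable, with no effect on the response, suffices to approach it. For the linear in probability model, the error can approach $1.522$ times the Bayes error, it can exceed one half, and every slope coefficient can have the wrong sign.

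Our second result concerns symmetric log-concave links, which include the linear, probit and logistic ones. As the Bayes error $\epsilon$ tends to zero, we find worst-case errors of the form $C\epsilon\log(1/\epsilon)/\log\log(1/\epsilon)$. The constant is $1$ for the hinge loss, at least $1$ for Gaussian smoothing, and $1/2$ for logistic regression. It can be brought arbitrarily close to $1/4$ by the logistic smoothing of Lee and Mangasarian (2001), and no fixed calibrated convex loss does better. If the loss may depend on $\epsilon$, the best constant is exactly $1/5$, and convolution smoothing attains it.

Section 2 fixes notation and Section 3 describes the models and losses. Section 4 treats the hinge loss, and Section 5 establishes the limits to smoothing. Section 6 returns to the interpretation of the parameters. Proofs are in the appendices.

## 2. Notation

The features are $X\in\mathbb R^p$, the label is $Y\in\{-1,1\}$, and $\mathring X\triangleq(1,X^T)^T$. A *design* is a distribution for $X$. The error of $\theta=(b,w)\in\mathbb R^{p+1}$ is
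$$R(\theta)\triangleq\mathbb P\{Y\ne\operatorname{sgn}(\mathring X^T\theta)\},$$
where $\operatorname{sgn}(0)=1$, and $R^*$ is the Bayes error. We write $u_+=\max(u,0)$, $u\wedge v=\min(u,v)$, and $\mathbb E(Z;E)$ for the integral of $Z$ over an event $E$.

For small $\epsilon>0$, let
$$L\triangleq\log(1/\epsilon),\qquad\lambda\triangleq\log L,\qquad r_\epsilon\triangleq\epsilon L/\lambda .$$
Unless otherwise stated, $o(\cdot)$, $O(\cdot)$ and $\sim$ refer to $\epsilon\to0$.

## 3. Models and Losses

### 3.1 Binary Response Models

A *link* is a continuous distribution function $F$ with $F(-t)=1-F(t)$ and $F(t)>1/2$ for $t>0$. Put $Q\triangleq1-F$ and $\eta\triangleq F-Q$.

**Assumption 1** *The features satisfy $\mathbb E\|X\|_2<\infty$. For some link $F$ and some $\beta\in\mathbb R^{p+1}$, $\mathbb P(Y=1\mid X)=F(T)$, where $T\triangleq\mathring X^T\beta$.*

The Bayes rule is then linear, and $R^*=\mathbb EQ(S)$ with $S\triangleq|T|$. The linear in probability model (Battey et al., 2019) is the case in which $F(t)=(1+t)/2$ on $[-1,1]$ and $S\le1$ almost surely.

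### 3.2 Convex Losses and Convolution Smoothing

For a loss $\ell$, the population criterion is $\mathcal L_\ell(\theta)\triangleq\mathbb E\,\ell(Y\mathring X^T\theta)$. Every loss considered satisfies the following condition.

**Assumption 2** *The function $\ell:\mathbb R\to[0,\infty)$ is convex and differentiable at zero, with $\ell'(0)<0$.*

These are exactly the non-negative convex losses that are classification-calibrated (Bartlett et al., 2006). They need not be monotone. The normalised slope $a(m)\triangleq\ell'(m)/\ell'(0)$ is non-increasing, with $a(0)=1$. Let $\mathcal A(m)$ be the closed interval between its one-sided limits at $m$, and let $A\triangleq a(-\infty)$.

The hinge loss is $\ell_0(m)=(1-m)_+$, and $\theta^*$ denotes any minimiser of $\mathcal L_{\ell_0}$. For a symmetric density $K$ with finite first moment and distribution function $\bar K$, the convolution-smoothed loss with bandwidth $h$ has
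$$\ell_{K,h}(m)=\int(1-m+hu)_+K(u)\,du,\qquad a(m)=\frac{\bar K\{(1-m)/h\}}{\bar K(1/h)},\qquad A=\frac1{\bar K(1/h)}\le2 .$$
As Rybak et al. (2025) observe, the logistic kernel gives the smoothing of Lee and Mangasarian (2001).

## 4. Worst-case Error of the SVM

### 4.1 A General Link

For $\rho>0$ and $s\ge0$, define
$$k_\rho(s)\triangleq\eta(s)(1-s/\rho)_++Q(s)(s/\rho-1)_+ .$$

**Theorem 3 (One irrelevant variable)** *Under Assumption 1,*
$$R(\theta^*)-R^*\le\inf_{\rho>0}\mathbb E\,k_\rho(S).\tag{1}$$
*Conversely, fix a link and a law on $[0,\infty)$ with finite mean for which the right side of (1) is positive. There are designs with $p=2$ and $\beta=(0,1,0)$ such that $S$ has this law, the unique SVM parameter is $\theta^*=(0,0,1)$, and the two sides of (1) are arbitrarily close.*

In these designs the response depends only on $X_1$, whereas the SVM uses only $X_2$. For example, take the linear in probability model with $X_1$ uniform on $(-1,1)$. The Bayes error is $1/4$, and the infimum in (1) is $1/16$, attained at $\rho=1/2$. Adding an irrelevant variable can therefore raise the error of the SVM to nearly $5/16$.

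### 4.2 The Linear in Probability Model

Let $\nu\triangleq\sqrt2-1$.

**Theorem 4 (Exact error curve)** *Suppose that Assumption 1 holds with the linear in probability model. Let $z\in[0,1]$ be the solution of*
$$1-2R^*=z^2+\nu z(1-z).\tag{2}$$
*Then, in every dimension,*
$$R(\theta^*)-R^*\le\nu z(1-z).\tag{3}$$
*For each $z\in(0,1)$, the pair $(R^*,R(\theta^*))$ given by (2) and equality in (3) is approached by designs with $p=2$, $\beta=(0,1,0)$ and $\theta^*=(0,0,1)$. These designs have smooth, compactly supported densities. They satisfy the distributional Assumptions 2, 3, 5, 6 and 8 of Rybak et al. (2025), with constants depending on the design.*

Maximising over $z$ gives three bounds, none of which can be improved:
$$R(\theta^*)-R^*\le\frac{\sqrt2-1}{4},\qquad R(\theta^*)\le\frac{5+4\sqrt2}{7}\,R^*,\qquad R(\theta^*)\le\frac12+\frac{\nu^2}{8\sqrt2}.\tag{4}$$
The constants are approximately $0.104$, $1.522$ and $0.515$.

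**Corollary 5 (Arbitrary coefficients)** *Let $p\ge2$ and let $u,v\in\mathbb R^p$ be linearly independent. The extremal pairs in Theorem 4 are also approached by designs with $\beta=(0,u)$ and unique SVM parameter $\theta^*=(0,v)$. For independent observations from any one of these designs, a fixed kernel and bandwidths $h_n\to0$, the unpenalised convolution-smoothed estimator satisfies $\hat\theta\to\theta^*$ and $R(\hat\theta)\to R(\theta^*)$ almost surely as $n\to\infty$.*

Taking $u=(1,2)$ and $v=(-2,-1)$ reverses both signs and inverts their ratio.

## 5. Limits to Smoothing

Let $\mathcal F$ be the class of links with a log-concave density. Define
$$\mathcal R(\ell,\epsilon)\triangleq\sup R(\theta),$$
where the supremum is over all $p$, all distributions satisfying Assumption 1 with $F\in\mathcal F$ and $R^*\le\epsilon$, and all minimisers $\theta$ of $\mathcal L_\ell$. Every lower bound below is proved with two features, a smooth compactly supported design density and a unique minimiser.

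### 5.1 Comparison of Kernels

**Theorem 6 (Worst-case constants)** *For each of the following fixed losses, $\mathcal R(\ell,\epsilon)\sim Cr_\epsilon$ as $\epsilon\to0$.*

*(a) For the hinge loss, $C=1$.*

*(b) For $\ell_{K,h}$ with $K$ Gaussian or compactly supported, $C=1/\bar K(1/h)$. Moreover, for each such $K$, $\inf_{h>0}\mathcal R(\ell_{K,h},\epsilon)\ge\{1-o(1)\}r_\epsilon$.*

*(c) For $\ell_{K,h}$ with the logistic kernel, $C=(1+e^{-1/h})/4$. For the logistic loss $\log(1+e^{-m})$, $C=1/2$.*

*Parts (a) and (b) remain true when $\mathcal F$ is reduced to the logistic link alone.*

Thus the constant-factor guarantee in (4) has no analogue under the logistic model. The gain in (c) comes from the exponential tail of the kernel. The Gaussian kernel, used in the simulations of Rybak et al. (2025), has too light a tail to produce it.

### 5.2 A Lower Bound for Convex Losses

**Theorem 7 (Best possible improvement)**

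*(a) Every fixed loss satisfying Assumption 2 has $\limsup_{\epsilon\to0}\mathcal R(\ell,\epsilon)/r_\epsilon\ge1/4$.*

*(b) With the infimum over all losses satisfying Assumption 2,*
$$\inf_\ell\mathcal R(\ell,\epsilon)\sim\frac15\,\frac{\epsilon\log(1/\epsilon)}{\log\log(1/\epsilon)} .$$
*The infimum is attained asymptotically by $\ell_{K,h}$ with*
$$K(u)\propto e^{-|u|}\,\mathbb 1\{|u|\le\tfrac45L-\log\lambda\},\qquad h=1/\log\lambda .\tag{5}$$

By Theorem 6(c), the constant in part (a) cannot be increased.

The number five arises from a conflict between two links. A loss assigns a score to each value of the log odds. Let $\varrho$ be the ratio of its scores at log odds of about $2L/5$ and $L$. The logistic link forces a constant of at least $1-2/(5\varrho)$. The same link truncated at about $2L/5$ forces a constant of at least $2(1-\varrho)/5$. The larger of these is smallest at $\varrho=1/2$, where it equals $1/5$.

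## 6. Consequences for Interpretation

Our results do not contradict the estimation and Bahadur theorems of Rybak et al. (2025), which are statements about $\theta^*$. They show that the assumptions of those theorems, even with a correct linear in probability model, do not make $\theta^*$ a measure of the effects of variables on the response. What remains of the proposed agreement between decision boundaries is (3).

The interpretation can be restored by keeping the bandwidth large. For the uniform kernel on $[-1,1]$ and $h>1$, we have $a(m)=1-m/(1+h)$ when $|m|\le h-1$. Suppose that the linear in probability model holds with $S\le(h-1)/(h+1)$. Then
$$F(T)\,a\{(1+h)T\}-Q(T)\,a\{-(1+h)T\}=0,$$
so $(1+h)\beta$ minimises the smoothed criterion for every such design.

More generally, a known $F\in\mathcal F$ has the matching loss $\int_m^\infty Q(t)\,dt$, for which $\beta$ is always a minimiser (cf. Auer et al., 1996). Theorem 7 therefore measures the cost of choosing a convex loss without knowing the link. It does not cover losses estimated from the data, or non-convex methods such as that of Manski (1975).

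The constants in Section 5 are approached slowly and describe unfavourable designs. We do not claim that they predict performance on typical data.

## Appendix A. Construction of Designs

Throughout this appendix, $p=2$, $\beta=(0,1,0)$ and $\theta^\circ\triangleq(0,0,1)$. We use a few clusters whose gradients cancel at a poor classifier, an idea taken from Long and Servedio (2010). Define
$$g(t,v)\triangleq F(t)a(v)-Q(t)a(-v),\qquad G(t,v)\triangleq\{F(t)a_+-Q(t)a_-:a_\pm\in\mathcal A(\pm v)\}.$$
The function $g$ is defined for all but countably many $v$, and $g(-t,-v)=-g(t,v)$.

*Optimality.* Suppose that $X$ and $-X$ have the same law, $X_2$ has a density, and
$$\mathbb E\{g(X)X\}=0.\tag{6}$$
In our applications either $X$ or $g$ is bounded, so the expectations exist. Symmetry gives $\mathbb Eg(X)=0$. By convexity,
$$\mathcal L_\ell(\theta)-\mathcal L_\ell(\theta^\circ)\ge\ell'(0)\,\mathbb E\{g(X)\mathring X\}^T(\theta-\theta^\circ)=0,$$
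so $\theta^\circ$ is a minimiser.

*Uniqueness.* Since $\ell\ge0$ and $\ell'(0)<0$, there is $m_0>0$ such that $\ell$ is not affine on any neighbourhood of $m_0$. For the hinge loss, $m_0=1$. Suppose that the conditional density of $X_2$ given $X_1$ is almost surely positive near $\pm m_0$, and that $X_1$ is non-degenerate within each class.

Let $\theta$ be another minimiser and put $f(x)=\mathring x^T\theta$. Almost surely, $\ell$ is affine between $YX_2$ and $Yf(X)$, so $m_0$ does not lie strictly between them. Hence $f(t,ym_0)=ym_0$ for almost every value $t$ of $X_1$ in class $y$. Otherwise $m_0$ would lie strictly between them for an interval of values of $X_2$ adjacent to $ym_0$. Thus $f(x)=x_2$ at two points on each of two parallel lines, and $\theta=\theta^\circ$.

The next lemma turns a finite configuration into a smooth design.

**Lemma 8** *Let $P_i=(t_i,v_i)$ be finitely many points with $v_i\ge0$. Let $\pi_i>0$ sum to one, and let $g_i\in G(P_i)$. Suppose that the vectors $g_iP_i$ span $\mathbb R^2$ and that $\sum_i\pi_ig_iP_i=0$. Then there is a sequence of designs with smooth, even, compactly supported densities for which $\theta^\circ$ is the unique minimiser of $\mathcal L_\ell$, and*
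$$R^*\to\sum_i\pi_iQ(|t_i|),\qquad R(\theta^\circ)\to\sum_i\pi_iQ(t_i).$$
*For any $c>\max_i|t_i|$, the designs can be supported in $\{|x_1|\le c\}$. In each design, the conditional density of $X_2$ given $X_1$ and its derivative in $x_2$ are bounded.*

**Proof** The endpoints of $G(P_i)$ are the limits of $g$ at $P_i$ from $v>v_i$ and from $v<v_i$. They coincide if $v_i=0$. Mixing two smooth bumps therefore gives a density $q_i^\delta$, supported in $\{v>0\}$ within distance $\delta$ of $P_i$, such that
$$V_i^\delta\triangleq\int g(x)\,x\,q_i^\delta(x)\,dx\to g_iP_i\qquad(\delta\to0).$$

Let $q_0$ be a product of two smooth even densities that is positive exactly on an open rectangle $(-c,c)\times(-c',c')$ containing all $P_i$ and $(0,\pm m_0)$. Put $V_0=\int g(x)\,x\,q_0(x)\,dx$. By the spanning condition, two of the masses can be adjusted to give $\pi_i^\delta\to\pi_i$ with
$$\delta V_0+\sum_i\pi_i^\delta V_i^\delta=0.$$

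Take the design density proportional to the even part of $\delta q_0+\sum_i\pi_i^\delta q_i^\delta$. Since $g(x)x$ is even, (6) holds. The component $q_0$ gives uniqueness, and the limits of the errors follow from continuity of $F$.

The marginal density of $X_1$ is bounded below on the projections of the bumps and their reflections. Elsewhere the conditional density of $X_2$ is the second factor of $q_0$. This proves the last assertion. ■

## Appendix B. Proofs of Main Results

### B.1 Proof of Theorem 3

Given $X$, the expected hinge loss of a score $f$ is at least $2Q(S)$. If $Tf\le0$, it is at least $1=2Q(S)+\eta(S)$. This gives the inequality of Zhang (2004),
$$R(\theta)-R^*\le\mathcal L_{\ell_0}(\theta)-2R^*.$$
Since
$$\mathcal L_{\ell_0}(\theta^*)\le\mathcal L_{\ell_0}(\beta/\rho)=\mathbb E\{F(S)(1-S/\rho)_++Q(S)(1+S/\rho)\}=2R^*+\mathbb Ek_\rho(S),$$
the bound (1) follows.

For the converse, positivity of the infimum implies that $S$ is non-degenerate and that $\mathbb E\{SQ(S)\}>0$. As a function of $1/\rho$, $\mathbb Ek_\rho(S)$ is convex, has negative derivative at zero, and tends to infinity. It therefore has a minimiser $\rho\in(0,\infty)$.

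By the first-order condition, there is a function $\chi$ with values in $[0,1]$, equal to one below $\rho$ and zero above $\rho$, such that
$$\mathbb E[S\{\chi(S)F(S)-Q(S)\}]=0.\tag{7}$$
Put $I=\mathbb E\{\chi(S)\eta(S)\}$ and $J=\mathbb E[\{1-\chi(S)\}Q(S)]$. We have
$$\chi F-Q=\chi\eta-(1-\chi)Q,\qquad k_\rho(s)=\{\chi(s)F(s)-Q(s)\}(1-s/\rho).$$
Thus (7) gives $\mathbb Ek_\rho(S)=I-J>0$. Also $J>0$: otherwise (7) would force $\chi(S)=0$ on $\{S>0\}$, and then $\mathbb E\{SQ(S)\}=0$.

For the hinge loss, $g(s,v)=F(s)\mathbb 1\{v<1\}-Q(s)\mathbb 1\{v>-1\}$. Let $Z$ be normal with unit variance and independent of $S$. As its mean runs from $-\infty$ to $\infty$, $\mathbb E\{Sg(S,Z)\}$ passes continuously from $\mathbb E\{SF(S)\}$ to $-\mathbb E\{SQ(S)\}$. Fix the mean so that this expectation vanishes.

Given $S$, small $\delta>0$ and $\pi\in(0,1)$, let $V=Z$ with probability $\delta$. Otherwise draw $V$ uniformly from an interval of length $\delta$, centred at
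$$1+\delta,\quad1-\delta,\quad-\delta\qquad\text{with probabilities}\qquad1-\chi(S),\quad\pi\chi(S),\quad(1-\pi)\chi(S).$$
Set $X=\xi(S,V)$, where $\xi$ is an independent uniform sign.

The first coordinate of (6) holds by (7) and the choice of $Z$. The second coordinate is
$$(1-\delta)\{I(\pi-\delta)-J(1+\delta)\}+\delta\,\mathbb E\{Zg(S,Z)\}.$$
It vanishes for a value $\pi=\pi_\delta$ that tends to $J/I\in(0,1)$ as $\delta\to0$. By Appendix A, $\theta^\circ$ is then the unique minimiser. Its excess error is
$$\mathbb E\{\eta(S);V<0\}\ge(1-\delta)(1-\pi_\delta)I\to I-J.\qquad■$$

### B.2 Proof of Theorem 4

Here $\eta(s)=s$, $Q(s)=(1-s)/2$ and $\mathbb ES=1-2R^*$. The right side of (2) increases from zero to one, so $z$ is well defined. Put
$$\rho=2\nu z+\nu^2(1-2z)>0,\qquad c=\nu(1+\sqrt2z),\qquad U(s)=\nu^2\{z^2+(1-2z)s\}.$$
Using $\nu^2=1-2\nu$ and $1-\nu=\sqrt2\nu$, expansion gives
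$$U(s)-s(\rho-s)=(s-\nu z)^2,\qquad U(s)-\tfrac12(1-s)(s-\rho)=\tfrac12(s-c)^2 .$$
Hence $\rho k_\rho\le U$ on $[0,1]$. By (2), $\mathbb EU(S)=\rho\,\nu z(1-z)$, so (3) follows from (1).

For sharpness, let $0<z<1$ and consider the following configuration.

| $P_i$ | $g_i$ | $\pi_i$ |
|---|---|---|
| $(-\nu z,\,0)$ | $-\nu z$ | $1-z$ |
| $(\nu z,\,1)$ | $\nu z$ | $z(1-z)/(1+\nu z)$ |
| $(c,\,1)$ | $-(1-c)/2$ | $\sqrt2z^2/(1+\nu z)$ |

The masses sum to one, $g_i\in G(P_i)$, and the vectors $g_iP_i$ span $\mathbb R^2$. Since $1-c=\sqrt2\nu(1-z)$ and $c-\nu z=\nu(1+\nu z)$,
$$\pi_2g_2=-\pi_3g_3=\frac{\nu z^2(1-z)}{1+\nu z},\qquad\pi_1g_1t_1=\pi_2g_2(c-\nu z).$$
Therefore $\sum_i\pi_ig_iP_i=0$. Moreover,
$$\pi_1|t_1|=\nu z(1-z),\qquad\pi_2t_2+\pi_3t_3=z^2 .$$
Lemma 8, with support in $\{|x_1|\le1\}$, now gives (2) and equality in (3) in the limit.

These designs have mean zero and bounded support. Their class densities are continuous and positive near $(0,\pm1)$, and their SVM parameter is unique with $\theta_2^*=1$. Given $X_1$, the variable $X_2$ is independent of $Y$, and its density and the derivative of that density are bounded. These properties give the cited assumptions of Rybak et al. (2025), with their distinguished coordinate equal to the second.

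Finally, along the extremal curve,
$$\frac{R(\theta^*)}{R^*}=1+\frac{2\nu z}{1+(1-\nu)z},\qquad R(\theta^*)=\frac12+\frac{\nu z-\sqrt2z^2}{2}.$$
The three bounds in (4) correspond to $z=1/2$, $z\to1$ and $z=\nu/(2\sqrt2)$. ■

### B.3 Proof of Corollary 5

Append $p-2$ independent standard normal features to a design from Theorem 4. Their coordinates of (6) vanish. The uniqueness argument of Appendix A still applies after conditioning on them as well. Replace $X$ by $M^{-1}X$, where $M$ is invertible with first two rows $u^T$ and $v^T$. This gives the stated parameters and changes neither error.

Since $|\ell_{K,h}-\ell_0|\le h\int|t|K(t)\,dt$, the empirical criteria converge almost surely to $\mathcal L_{\ell_0}$ on a countable dense set. They are convex, so the convergence is locally uniform (Rockafellar, 1970, Theorem 10.8). Their minimisers therefore converge to the unique minimiser $\theta^*$. The error $R$ is continuous there because $X$ has a density and $v\ne0$. ■

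### B.4 Proof of Theorem 6

For $x>0$, fix a minimiser $\phi(x)$ of $m\mapsto\ell(m)+e^{-x}\ell(-m)$. This is the score that the loss assigns to log odds $x$. It exists and is positive by Assumption 2. By the first-order condition, there is $\kappa(x)\ge1$ with
$$\kappa(x)\in\mathcal A\{-\phi(x)\},\qquad e^{-x}\kappa(x)\in\mathcal A\{\phi(x)\}.\tag{8}$$
Put $\Lambda\triangleq L-\lambda$. The following two lemmas are proved in Appendix C.

**Lemma 9 (Lower bound)** *Fix $q\in(0,1)$ and $B>0$. Suppose that $\ell$ satisfies Assumption 2 and $\kappa(q\Lambda)\wedge\kappa(\Lambda)\ge B$. With $\varrho=\phi(q\Lambda)/\phi(\Lambda)$,*
$$\mathcal R(\ell,\epsilon)/r_\epsilon\ge Bq(1-\varrho)-o(1),\tag{9}$$
$$\mathcal R(\ell,\epsilon)/r_\epsilon\ge B(1-q/\varrho)-o(1).\tag{10}$$
*The remainders are uniform in $\ell$, and (10) uses only the logistic link.*

**Lemma 10 (Upper bound)** *Let $\ell$ be a non-increasing loss satisfying Assumption 2 with $A\le2$. It may depend on $\epsilon$.*

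*(a) We have $\mathcal R(\ell,\epsilon)\le\{A+o(1)\}r_\epsilon$.*

*(b) Let $N=\gamma L$ with $\gamma\in\{4/5,1\}$. Suppose that $\ell$ is differentiable and that*
$$a(m)\le\lambda e^{-m}\quad(m\ge0),\qquad a(m)\ge e^{-m}/\lambda\quad(0\le m\le N-1).\tag{11}$$
*If $\gamma=4/5$, suppose also that $a(N)=0$. Then $\mathcal R(\ell,\epsilon)\le\{A\gamma/4+o(1)\}r_\epsilon$.*

The upper bounds in parts (a) and (b) of the theorem follow from Lemma 10(a). For the hinge loss, $\phi=\kappa=1$. Applying (10) and letting $q\to0$ proves part (a).

For $\ell_{K,h}$, write $\phi(x)=1+hy_x$. By (8),
$$\bar K(-y_x)=e^{-x}\bar K\{(1+\phi(x))/h\}\in[e^{-x}/2,\,e^{-x}],\qquad\kappa(x)\ge(1-e^{-x})A .$$
As $x\to\infty$, we have $y_x\sim\sqrt{2x}$ for the Gaussian kernel. For a compactly supported kernel, $y_x$ tends to the upper endpoint of the support. Both statements are uniform in $h$, so in both cases
$$\varrho\ge1\wedge(y_{q\Lambda}/y_\Lambda)\ge\sqrt q-o(1)$$
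uniformly in $h$. Apply (10), and then let $q\to0$ and $B\uparrow A$. This gives the constant in part (b). Taking $B=1$ instead gives the bound that is uniform in $h$.

For the logistic kernel, $y_x\sim x$, so $\varrho\to q$ at fixed $h$. For the logistic loss, $\phi(x)=x$ and $\kappa(x)\to A=2$. In either case, (9) with $q=1/2$ and $B\uparrow A$ gives the lower constant $A/4$.

Rescaling the argument of a loss does not change $\mathcal R$. After rescaling, these two losses have
$$a(m)=\frac{1+d}{1+de^m},$$
with $d=e^{-1/h}$ and $d=1$ respectively. Thus $A=1+d$, and (11) holds with $N=L$ for small $\epsilon$. Lemma 10(b) completes part (c). ■

### B.5 Proof of Theorem 7

(a) Suppose that the limit superior is smaller than some $C<1/4$. By (9) with $B=1$ and $q=1/2$,
$$\phi(x/2)/\phi(x)\ge1-2C$$
for all large $x$. Hence, for fixed $j$ and $q=2^{-j}$, we have $\varrho\ge(1-2C)^j$ for small $\epsilon$. Then (10) gives $C\ge1-(2-4C)^{-j}$. Since $2-4C>1$, this is false for large $j$.

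(b) Apply Lemma 9 with $B=1$ and $q=2/5$. Use (9) if $\varrho\le1/2$ and (10) otherwise. In both cases $\mathcal R(\ell,\epsilon)/r_\epsilon\ge1/5-o(1)$, uniformly in $\ell$.

For the upper bound, take the kernel and bandwidth in (5), and let $N=4L/5$. The rescaled loss $m\mapsto\ell_{K,h}(hm)$ has
$$a(m)=\bar K(\log\lambda-m)/\bar K(\log\lambda).$$
Thus $A\to1$ and $a(N)=0$. For $0\le m\le\log\lambda$, we have $1/2\le a(m)\le1$. For $\log\lambda\le m\le N$,
$$\bar K(\log\lambda-m)=\frac{\lambda(e^{-m}-e^{-N})}{2(1-\lambda e^{-N})}.$$
This is at most $\lambda e^{-m}/2$, and it is at least $\lambda e^{-m}/4$ when $m\le N-1$. Hence (11) holds for small $\epsilon$. Lemma 10(b) with $\gamma=4/5$ gives the constant $1/5$. ■

## Appendix C. Proofs of Auxiliary Results

### C.1 Proof of Lemma 9

Let $F$ be the distribution function of the logistic law conditioned on $[-M,M]$, where $q\Lambda\le M\le\infty$. It belongs to $\mathcal F$. If $Q_0$ is the logistic tail, then for $0\le t<M$,
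$$\frac{F(t)}{Q(t)}=\frac{1-Q_0(t)-Q_0(M)}{Q_0(t)-Q_0(M)}\ge e^t .$$
For $t\le M-1$ we have $Q_0(M)\le2Q_0(t)/(1+e)$, so this ratio is at most $e^{t+1}$. The solution $\tau(x)$ of $F/Q=e^x$ therefore satisfies
$$(x\wedge M)-1\le\tau(x)\le x\wedge M.\tag{12}$$
By (8), for all $x,x'>0$,
$$\kappa(x)\,\frac{e^{x'-x}-1}{1+e^{x'}}\in G\{\tau(x'),\phi(x)\}.\tag{13}$$

Let $\{u,v\}=\{q\Lambda,\Lambda\}$, in either order, and write $Q_i=Q(|t_i|)$. Consider four points.

| $i$ | $P_i$ | $g_i$ | $Q_i$ |
|---|---|---|---|
| 1 | $(-\tau(\lambda),\,0)$ | $-(L-1)/(L+1)$ | $1/(L+1)$ |
| 2 | $(\tau(u+\lambda),\,\phi(u))$ | $\kappa(u)(L-1)Q_2$ | $\ge\epsilon/2$ |
| 3 | $(\tau(v-\lambda),\,\phi(v))$ | $-\kappa(v)(1-1/L)Q_3$ | $\ge\epsilon L^2/2$ |
| 4 | $(\tau(2L),\,\phi(2L))$ | $0$ | $\le\epsilon^2$ |

We have $g_1\in G(P_1)$ because $a(0)=1$, and $g_i\in G(P_i)$ for $i\ge2$ by (13). Put
$$\omega=\phi(v)/\phi(u),\qquad H=t_3-\omega t_2,\qquad\sigma=B(1-\lambda^{-1/2})\epsilon .$$
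We claim that, for small $\epsilon$,
$$\mathcal R(\ell,\epsilon)\ge\sigma H/\lambda.\tag{14}$$

This is trivial unless $H>0$. In that case $H\le L$ and $\omega<t_3/t_2=O(1)$. All implied constants here depend only on $q$ and $B$. Set
$$\pi_1=\frac{\sigma H}{|g_1|\tau(\lambda)},\qquad\pi_2=\frac{\sigma\omega}{g_2},\qquad\pi_3=\frac{\sigma}{|g_3|},\qquad\pi_4=1-\pi_1-\pi_2-\pi_3 .$$
The first three masses are $O(r_\epsilon)$, $O(1/L)$ and $O(1/L^2)$, so $\pi_4>0$. The vectors $g_iP_i$ span $\mathbb R^2$, and
$$\sum_i\pi_ig_iP_i=\sigma\{(H,0)+(\omega t_2,\phi(v))-(t_3,\phi(v))\}=0.$$
For small $\epsilon$,
$$\sum_i\pi_iQ_i\le O(\epsilon/\lambda)+O(\epsilon/L)+\frac{(1-\lambda^{-1/2})\epsilon}{1-1/L}+\epsilon^2<\epsilon,$$
whereas $\sum_i\pi_iQ(t_i)\ge\pi_1L/(L+1)\ge\sigma H/\lambda$. Lemma 8 proves (14).

For (9), take $M=v=q\Lambda$ and $u=\Lambda$. By (12),
$$H\ge q\Lambda(1-\varrho)-\lambda-1.$$
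For (10), we may assume $\varrho\ge q$. Take $M=\infty$, $v=\Lambda$ and $u=q\Lambda$, which gives
$$H\ge\Lambda(1-q/\varrho)-\lambda(1+1/q).$$
Substitution in (14) completes the proof. ■

### C.2 Proof of Lemma 10

Let $x(s)=-\log\{2Q(s)\}\in[0,\infty]$. The tail of a log-concave density is log-concave (Prékopa, 1973). Hence $x$ is convex with $x(0)=0$, and $x(s)/s$ is non-decreasing.

Put $\mu=\lambda-2\log\lambda$, and rescale $F$ and $\beta$ together so that $x(\mu)=\mu$. Then
$$s\le\mu+x(s),\qquad Q(s)\{x(s)-L\}_+\le\epsilon,\tag{15}$$
where the last product is zero when $Q(s)=0$.

*A first-order inequality.* Let $f=\mathring X^T\theta$ for a minimiser $\theta$, and let $\rho\ge0$. The one-sided derivative of $\mathcal L_\ell$ at $\theta$ in the direction $\beta-\rho\theta$ is non-negative. Since $\ell$ is Lipschitz, dominated convergence gives
$$\mathbb E\{\tilde g\,(T-\rho f)\}\le0,$$
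where $\tilde g\in G(T,f)$ is formed from the appropriate one-sided slopes.

The set of possible values of this integrand is unchanged when $(T,f)$ is replaced by $(-T,-f)$. On $\{Tf\le0\}$ we may therefore take $T=-S$ and $f\ge0$. Monotonicity of $a$ gives $\tilde g\le-\eta(S)$, so the integrand is at least $S\eta(S)$. Consequently,
$$\mathbb E\{S\eta(S);Tf\le0\}\le\mathbb E(D;Tf>0),\qquad D\triangleq\{F(S)a_+-Q(S)a_-\}(\rho|f|-S),\tag{16}$$
for some $a_\pm\in\mathcal A(\pm|f|)\subset[0,A]$.

Suppose that $D\le C_1Q(S)+C_2\epsilon$, with $C_1,C_2\ge0$ and $C_1+C_2=O(L)$. Markov's inequality gives
$$\mathbb P(S<\mu)\le\epsilon/Q(\mu)=2\epsilon L/\lambda^2=o(r_\epsilon).$$
Combining this with (16),
$$R(\theta)\le\epsilon+\mathbb P(S<\mu)+\frac{(C_1+C_2)\epsilon}{\mu(1-e^{-\mu})}\le\Big\{\frac{C_1+C_2}{L}+o(1)\Big\}r_\epsilon.\tag{17}$$
It remains to bound $D$ uniformly in the link and design. Write $x=x(S)$ and $Q=Q(S)$.

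*Part (a).* Take $\rho=0$. By (15),
$$D\le AQS\le A(L+\mu)Q+A\epsilon,$$
and (17) applies.

*Part (b).* Choose $\rho$ so that $x(\rho N)=N$. Since $N\ge\mu$, we have $0<\rho\le1$. Convexity gives
$$\rho x\le S\le\rho N\quad\text{if }x\le N,\qquad\rho N\le S\le\rho x\quad\text{if }x>N.\tag{18}$$
Only the cases in which the two factors of $D$ have the same sign need attention.

Suppose that both factors are positive. By (11) and (18),
$$D\le\lambda e^{-|f|}\{|f|-(x\wedge N)\}\le\lambda e^{-(x\wedge N)}.$$
If $x\le N$, this bound equals $2\lambda Q$. If $x>N$, then $|f|>N$ by (18). When $\gamma=4/5$ this is impossible, because it forces $a_+=0$. When $\gamma=1$ the bound equals $\lambda\epsilon$.

Suppose that both factors are negative. Then $Q>0$ and $a_+<2AQ\le2e^{-x}$. By (11),
$$|f|\ge(x\wedge N)-\log(2\lambda),$$
and so
$$D\le AQ\{S-\rho(x\wedge N)+\log(2\lambda)\}.$$
If $x\le N$, average the bounds $S\le\mu+x$ and $S\le\rho N$ with weights $\rho$ and $1-\rho$. This gives
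$$S-\rho x\le\mu+\rho(1-\rho)N\le\mu+N/4.$$
If $x>N$, then (15), (18) and $L-N\le N/4$ give
$$Q\cdot(S-\rho N)\le Q\cdot(x-N)\le QN/4+\epsilon.$$

In every case,
$$D\le\{AN/4+O(\lambda)\}Q+O(\lambda)\epsilon .$$
Inequality (17) now gives the constant $A\gamma/4$. ■

## References

Peter Auer, Mark Herbster, and Manfred K. Warmuth. Exponentially many local minima for single neurons. In *Advances in Neural Information Processing Systems 8*, 1996.

Peter L. Bartlett, Michael I. Jordan, and Jon D. McAuliffe. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101(473):138–156, 2006.

Heather Battey, David R. Cox, and Michelle V. Jackson. On the linear in probability model for binary data. *Royal Society Open Science*, 6(5):190067, 2019.

Shai Ben-David, David Loker, Nathan Srebro, and Karthik Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. In *International Conference on Machine Learning*, 2012.

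Yoosoon Chang, Joon Y. Park, and Guo Yan. Using SVM to estimate and predict binary choice models. arXiv:2601.22659, 2026.

Corinna Cortes and Vladimir Vapnik. Support-vector networks. *Machine Learning*, 20(3):273–297, 1995.

Ilias Diakonikolas, Vasilis Kontonis, Christos Tzamos, and Nikos Zarifis. Non-convex SGD learns halfspaces with adversarial label noise. In *Advances in Neural Information Processing Systems 33*, 2020.

Ja-Yong Koo, Yoonkyung Lee, Yuwon Kim, and Changyi Park. A Bahadur representation of the linear support vector machine. *Journal of Machine Learning Research*, 9:1343–1368, 2008.

Yuh-Jye Lee and Olvi L. Mangasarian. SSVM: A smooth support vector machine for classification. *Computational Optimization and Applications*, 20:5–22, 2001.

Ker-Chau Li and Naihua Duan. Regression analysis under link violation. *Annals of Statistics*, 17(3):1009–1052, 1989.

Philip M. Long and Rocco A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78:287–304, 2010.

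Charles F. Manski. Maximum score estimation of the stochastic utility model of choice. *Journal of Econometrics*, 3:205–228, 1975.

András Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343, 1973.

R. Tyrrell Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

Paul A. Ruud. Sufficient conditions for the consistency of maximum likelihood estimation despite misspecification of distribution in multinomial discrete choice models. *Econometrica*, 51(1):225–228, 1983.

Jakub Rybak, Heather Battey, and Wen-Xin Zhou. On inference for the support vector machine. *Journal of Machine Learning Research*, 26:1–54, 2025.

Boxiang Wang, Le Zhou, Yuwen Gu, and Hui Zou. Density-convoluted support vector machines for high-dimensional classification. *IEEE Transactions on Information Theory*, 69(4):2523–2536, 2023.

Tong Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. *Annals of Statistics*, 32(1):56–85, 2004.
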